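\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{thm}{Theorem}
\newtheorem*{lem}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\av}[1]{\langle #1\rangle_M}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hJ}{\widehat{J}}

\title{Error bounds for learning Ising models\\ from the screening property alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent{\bf One Sentence Summary:} The accuracy of the two standard convex estimators of an Ising model is a deterministic consequence of one bound on their gradients.

\medskip\noindent
The couplings of a sparse Ising model can be estimated at any temperature from a number of samples logarithmic in the number of spins. Lokhov, Vuffray, Misra and Chertkov proved such a guarantee for the regularized pseudo-likelihood and Interaction Screening estimators. We give a short, self-contained proof of their theorem that treats both estimators at once. The earlier argument controls the gradient of the objective and then separately establishes restricted strong convexity. We show that the second task can be dropped: it is enough to use the gradient bound again, at one neighboring node. The proof yields the same exponents, bounds the error in the stronger $\ell_1$ norm, and holds for every number of samples.
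\end{abstract}

\section*{Introduction}

The Ising model describes binary variables that interact in pairs. For a graph $G=(V,E)$ with $N\ge2$ nodes, it gives a configuration $\sigma\in\{-1,+1\}^V$ the probability
\begin{equation}
P(\sigma)=\frac1Z\exp\Big(\sum_{(i,j)\in E}J^*_{ij}\sigma_i\sigma_j+\sum_{i\in V}H^*_i\sigma_i\Big).
\end{equation}
We put $J^*_{ij}=J^*_{ji}$, with $J^*_{ij}=0$ for non-edges, and write $J^*_i=\{J^*_{ik}\}_{k\ne i}$. Let $d\ge1$ bound the degrees, let $\beta=\max|J^*_{ij}|$, and let $\gamma=\beta d$. In the inverse Ising problem one observes $M$ independent configurations $\sigma^{(1)},\dots,\sigma^{(M)}$ and has to find the graph and the couplings.

Santhanam and Wainwright \cite{SW} showed that in the worst case this takes a number of samples exponential in $\gamma$ and logarithmic in $N$. Ravikumar, Wainwright and Lafferty \cite{RWL} analyzed the Regularized Pseudo-Likelihood Estimator (RPLE) under an incoherence assumption, which can fail at low temperature \cite{BM}. The algorithms of \cite{BMS,Bresler} need no such assumption, but they are expensive when $d$ is large. Vuffray, Misra, Lokhov and Chertkov \cite{VMLC} then introduced the Regularized Interaction Screening Estimator (RISE). The theorem of their subsequent paper \cite{LVMC} covers both estimators. Up to polynomial factors in $d$, it bounds the $\ell_2$ error by $e^{4\gamma}\sqrt{\ln N/M}$ for the RPLE and by $e^{3\gamma}\sqrt{\ln N/M}$ for the RISE.

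The proof is sketched in \cite{LVMC} and given in full for the RISE in \cite{VMLC}. It verifies the two hypotheses of a general theorem on regularized M-estimators \cite{NRWY}. The first, that the gradient at the true couplings is small, is easy. Most of the work goes into the second, restricted strong convexity. One bounds the Taylor remainder by a quadratic form in the empirical covariance matrix and proves that this matrix concentrates. One then bounds the least eigenvalue of its mean by an independent-set construction \cite{Montanari}. Finally, these estimates are combined on the intersection of a cone of nearly sparse vectors with a small ball.

Other arguments are known for related algorithms \cite{KM,RH,WSD,VML,DLG,GM}, notably the compact analyses of $\ell_1$-constrained logistic regression in \cite{RH,WSD}. These algorithms are given a bound on the size of $J^*_i$ as input, and the stated errors decay as $M^{-1/4}$. They therefore do not give the theorem of \cite{LVMC}, for which the argument of \cite{VMLC,LVMC} is the simplest we are aware of.

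In what follows, we derive that theorem from the first hypothesis alone. The complete proof consists of the Materials and Methods and Section~S1 of the Supplementary Text. Its only outside tools are Taylor's formula and Markov's inequality.

\section*{Results}

\subsection*{Regularized pseudo-likelihood and Interaction Screening estimators}

As in the theorem of \cite{LVMC}, the magnetic fields are set to zero. Let $\av{f}=M^{-1}\sum_m f(\sigma^{(m)})$. Both estimators have the form
\begin{equation}\label{eq:est}
\hJ_i\in\argmin_{J_i\in\mathbb{R}^{N-1}}\Big[\Big\langle\varphi\Big(\sum_{k\ne i}J_{ik}\sigma_i\sigma_k\Big)\Big\rangle_M+\lambda\|J_i\|_1\Big].
\end{equation}
The loss $\varphi$, and an exponent $p$ that we attach to it, are
\[
\text{RISE: }\ \varphi(x)=e^{-x},\ \ p=1;
\qquad\qquad
\text{RPLE: }\ \varphi(x)=\ln(1+e^{-2x}),\ \ p=2.
\]
Both losses are positive and convex, and minimizers exist for every $\lambda>0$. We prove that for $\lambda=6\sqrt{\ln(N^2/\epsilon)/M}$, with probability at least $1-\epsilon/N$,
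\begin{equation}\label{eq:main}
\|\hJ_i-J^*_i\|_1\le 5d^2e^{(p+2)\gamma}\lambda\qquad\text{for all }i\in V.
\end{equation}

\subsection*{Screening a neighboring spin}

For each node $j$, define the local energy and the \emph{screening weight}
\begin{equation}
t_j=\sum_{k\ne j}J^*_{jk}\sigma_j\sigma_k\in[-\gamma,\gamma],\qquad w_j=-\varphi'(t_j).
\end{equation}
Up to sign, $\av{w_j\sigma_j\sigma_k}$ is the $k$th component of the gradient of the empirical loss of node $j$ at $J^*_j$. The only property of the data that we use is
\begin{equation}\label{eq:grad}
|\av{w_j\sigma_j\sigma_k}|\le\lambda/2\qquad\text{for all }j\ne k.
\end{equation}

Two observations lead from \eqref{eq:grad} to \eqref{eq:main}. First, let $\Delta=\hJ_i-J^*_i$ be the error at node $i$. If we multiply $\sum_k\Delta_k\sigma_k$ by $w_j\sigma_j$ and average, then by \eqref{eq:grad} we obtain $\Delta_j\av{w_j}$, up to $\lambda\|\Delta\|_1/2$. Thus the gradient bound at node $j$ isolates the $j$th coordinate of the error at node $i$.

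Second, the penalty can favor $\hJ_i$ over $J^*_i$ only through couplings that have moved toward zero. It is enough to examine the one that has shrunk the most. While a coupling shrinks, the local energy stays in $[-\gamma,\gamma]$. We therefore need a lower bound on $\varphi''$ only on this fixed interval, however far $\hJ_i$ may be from $J^*_i$.

\section*{Discussion}

The first observation removes the covariance matrix from the analysis, together with its concentration, its eigenvalue bound and the restricted eigenvalue argument. The second removes the localization to a ball and the lower bound on $M$ that comes with it. In place of the general theorem on M-estimators, we maximize a quadratic in one variable.

Several ingredients are borrowed. The identities \eqref{eq:moments} and the resulting gradient bound are, for the RISE, Lemmas 1--4 of \cite{VMLC}, and we reprove them here. The variance identity is attributed in \cite{LVMC} to Polyakov. Comparing the penalized objective at $\hJ_i$ and $J^*_i$ is the usual first step for $\ell_1$ penalties \cite{NRWY}. Recovering one coupling at a time, because no spin is determined by the others, is central to \cite{KM,WSD}, where it is done under the true distribution. Our first observation is akin to the use of node-wise regression residuals as an approximate inverse of the Gram matrix in the debiased Lasso \cite{ZZ,GBRD}. That approximate local identities can suffice for learning is also the theme of \cite{JLMV}. We have not found the implication from \eqref{eq:grad} to \eqref{eq:main}, or the shrinking argument, in earlier work.

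We do not improve the exponents $3$ and $4$. The theorem of \cite{LVMC} asks only for a prefactor polynomial in $d$, and ours is $d^2$. For large $M$, \cite{VMLC} obtains $d^{3/2}$ in the $\ell_2$ norm, which we recover in Section~S2. Sections S3 and S4 treat magnetic fields and the logRISE, which \cite{LVMC} discusses outside its theorem.

\section*{Materials and Methods}

\subsection*{Size of the screening weights}

For both estimators, every node $j$ and every configuration,
\begin{equation}\label{eq:size}
w_j\ge e^{-p\gamma},\qquad\text{and}\qquad \varphi''(x)\ge e^{-2\gamma}w_j\quad\text{whenever }|x|\le\gamma.
\end{equation}
For the RISE, $w_j=e^{-t_j}$ and $\varphi''(x)=e^{-x}$ both lie in $[e^{-\gamma},e^{\gamma}]$, which gives \eqref{eq:size}. For the RPLE, $w_j=e^{-t_j}/\cosh t_j$ decreases in $t_j$, so it lies between $e^{-\gamma}/\cosh\gamma$ and $e^{\gamma}/\cosh\gamma$. Also $\varphi''(x)=1/\cosh^2x\ge1/\cosh^2\gamma$. Both claims now follow from $\cosh\gamma\le e^\gamma$.

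\subsection*{Interaction Screening property}

Let $\sigma'$ be $\sigma$ with spin $j$ flipped. Then $t_j(\sigma')=-t_j(\sigma)$ and $P(\sigma')=e^{-2t_j(\sigma)}P(\sigma)$. For both estimators the flip therefore preserves $P\,w_j$, while it reverses the sign of $\sigma_j\sigma_k$ for $k\ne j$. Since also $w_j\le e^{-t_j}$, we get
\begin{equation}\label{eq:moments}
\E[w_j\sigma_j\sigma_k]=0,\qquad \E[w_j^2]\le\sum_\sigma P(\sigma')=1,\qquad w_j\le e^\gamma.
\end{equation}

\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\bigskip
\begin{center}{\bf\Large Supplementary Text}\end{center}

Section S1 states and proves the theorem. Sections S2--S4 contain extensions and are not used in its proof.

\section{Analysis of the estimators RPLE and RISE}

\begin{thm}
Consider $M\ge1$ independent samples from a zero-field Ising model with $N$ spins, degrees at most $d$ and couplings at most $\beta$ in absolute value. Let $0<\epsilon<1$, $c_1\ge6$ and $\lambda=c_1\sqrt{\ln(N^2/\epsilon)/M}$. With probability at least $1-\epsilon/N$, at every node $i$, every minimizer for the RPLE satisfies
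\[
\big\|\hJ_i^{\,\mathrm{RPLE}}-J^*_i\big\|_2\le\big\|\hJ_i^{\,\mathrm{RPLE}}-J^*_i\big\|_1\le5c_1d^2\,e^{4\beta d}\sqrt{\frac{\ln(N^2/\epsilon)}{M}}.
\]
The same statement holds for the RISE with the bound
\[
\big\|\hJ_i^{\,\mathrm{RISE}}-J^*_i\big\|_2\le\big\|\hJ_i^{\,\mathrm{RISE}}-J^*_i\big\|_1\le5c_1d^2\,e^{3\beta d}\sqrt{\frac{\ln(N^2/\epsilon)}{M}}.
\]
\end{thm}

This contains the theorem of \cite{LVMC}, with $C_d=C'_d=5c_1d^2$. If all non-zero couplings have absolute value at least $\alpha$, thresholding at $\alpha/2$ recovers the graph once
\[
M>100\,c_1^2\,d^4e^{2(p+2)\gamma}\alpha^{-2}\ln(N^2/\epsilon).
\]
This is the scaling $e^{8\gamma}$ for the RPLE and $e^{6\gamma}$ for the RISE. We first give the deterministic part of the proof, and then bound the probability that \eqref{eq:grad} fails.

\subsection{Analysis for a fixed set of samples}

\begin{lem}
For any $\lambda>0$ and any samples satisfying \eqref{eq:grad}, every minimizer in \eqref{eq:est} satisfies \eqref{eq:main}.
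\end{lem}

\begin{proof}
Fix $i$, and put $\Delta=\hJ_i-J^*_i$, $r=\|\Delta\|_1$ and $\kappa=e^{-(p+2)\gamma}$. For each configuration let
\[
u=\sum_{k\ne i}\Delta_k\sigma_i\sigma_k,\qquad D=\varphi(t_i+u)-\varphi(t_i)-\varphi'(t_i)u\ \ge0.
\]

{\bf Upper bound on $\av{D}$:} Define the shrinkage of the $k$th coupling by
\[
s_k=\tfrac12\big(|J^*_{ik}|+|\Delta_k|-|J^*_{ik}+\Delta_k|\big).
\]
It equals $\min(|J^*_{ik}|,|\Delta_k|)$ if $J^*_{ik}\Delta_k<0$, and is zero otherwise. Let $s=s_j$ be the largest shrinkage. At most $d$ of the $s_k$ are non-zero, so
\[
\|J^*_i\|_1-\|\hJ_i\|_1=2\sum_ks_k-r\le2ds-r.
\]
The objective at $\hJ_i$ is at most its value at $J^*_i$. Hence $\av{D}-\av{w_iu}\le\lambda(2ds-r)$. By \eqref{eq:grad} at node $i$ we have $\av{w_iu}\le\lambda r/2$, and so
\begin{equation}\label{eq:upper}
\av{D}+\frac{\lambda r}{2}\le2\lambda ds.
\end{equation}
If $s=0$, then $r=0$ and we are done. Assume $s>0$, and let $\tau=\operatorname{sign}\Delta_j=-\operatorname{sign}J^*_{ij}$.

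{\bf Lower bound on $\av{D}$:} For each configuration put
\[
g(x)=\varphi(t_i+x\tau\sigma_i\sigma_j),\qquad
z=\tau\sigma_i\sigma_ju=|\Delta_j|+\tau\sum_{k\ne i,j}\Delta_k\sigma_j\sigma_k.
\]
Then $g$ is convex and $D=g(z)-g(0)-g'(0)z$. The argument of $\varphi$ in $g(x)$ is $t_i$ with $J^*_{ij}$ replaced by $J^*_{ij}+\tau x$. For $0\le x\le s$ this replacement does not increase the absolute value of the coupling, so the argument lies in $[-\gamma,\gamma]$. By \eqref{eq:size}, $g''\ge e^{-2\gamma}w_j$ on $[0,s]$. Therefore, with $y_+=\max(y,0)$,
\begin{equation}\label{eq:taylor}
D\ge\int_0^s(z-x)_+\,g''(x)\,dx\ge e^{-2\gamma}w_j\int_0^s(z-x)\,dx=se^{-2\gamma}\,w_j\Big(z-\frac s2\Big).
\end{equation}
For $z\ge0$ the first inequality comes from Taylor's formula $D=\int_0^z(z-x)g''(x)\,dx$. For $z<0$ it says only that $D\ge0$.

Now use \eqref{eq:grad} at node $j$. Since $|\Delta_j|\ge s$ and $w_j\ge e^{-p\gamma}$, the expression for $z$ gives
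\begin{equation}\label{eq:neighbor}
\Big\langle w_j\Big(z-\frac s2\Big)\Big\rangle_M\ge\frac{s}{2}\,e^{-p\gamma}-\frac{\lambda r}{2}.
\end{equation}
We have $se^{-2\gamma}\le\gamma e^{-2\gamma}\le1/(2e)<1/5$. Averaging \eqref{eq:taylor} thus yields
\begin{equation}\label{eq:lower}
\av{D}\ge\frac{\kappa s^2}{2}-\frac{\lambda r}{10}.
\end{equation}

{\bf Estimation of $r$:} By \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:final}
\frac25\,\lambda r\le2\lambda ds-\frac{\kappa s^2}{2}\le\frac{2\lambda^2d^2}{\kappa},
\end{equation}
where the last step maximizes over $s$. Hence $r\le5d^2\lambda/\kappa$.
\end{proof}

\subsection{Analysis of the gradients}

\begin{proof}[Proof of the Theorem]
We must show that \eqref{eq:main} holds with probability at least $1-\epsilon/N$.

If $\lambda>e^{-\gamma}$, it always holds. Indeed, comparison with $J_i=0$ in \eqref{eq:est} gives $\lambda\|\hJ_i\|_1\le\varphi(0)\le1$, so $\|\hJ_i-J^*_i\|_1\le e^\gamma+\gamma\le2e^{2\gamma}\lambda$.

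If $\lambda\le e^{-\gamma}$, let $Y=\pm w_j\sigma_j\sigma_k$ with $j\ne k$. By \eqref{eq:moments}, $\E Y=0$, $\E Y^2\le1$ and $|\lambda Y|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\lambda Y/4}\le e^{\lambda^2/16}$. Independence and Markov's inequality give
\begin{equation}\label{eq:chernoff}
\mathbb{P}\big[\av{Y}>\lambda/2\big]\le e^{-M\lambda^2/8}\,e^{M\lambda^2/16}=(\epsilon/N^2)^{c_1^2/16}\le\epsilon^2/N^4.
\end{equation}
There are at most $2N^2$ choices of $Y$. So \eqref{eq:grad} fails with probability at most $2\epsilon^2/N^2\le\epsilon/N$, and the Lemma completes the proof.
\end{proof}

\section{On the dependence on the degree}

Suppose that \eqref{eq:grad} holds and that $11d\lambda\le\kappa$. We show that
\[
\|\Delta\|_\infty\le11\,d\lambda/\kappa,\qquad\|\Delta\|_2\le8\,d^{3/2}\lambda/\kappa.
\]
The first inequality of \eqref{eq:final} gives $s\le4d\lambda/\kappa$. By \eqref{eq:upper}, $\av{D}+\lambda r/2\le8d^2\lambda^2/\kappa$.

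Take any $j$ with $\Delta_j\ne0$, and repeat \eqref{eq:taylor} and \eqref{eq:neighbor} with $\tau=\operatorname{sign}\Delta_j$ and with $s'=\min(|\Delta_j|,1)$ in place of $s$. The argument of $\varphi$ now lies in $[-\gamma-1,\gamma+1]$. As $|\varphi'''|\le2\varphi''$, the bound on $g''$ loses at most a factor $e^2$. We obtain $\av{D}+\lambda r/2\ge e^{-2}\kappa s'^2/2$, so $s'\le4ed\lambda/\kappa<1$. Hence $s'=|\Delta_j|$, which proves the first bound. The second follows from $\|\Delta\|_2^2\le r\|\Delta\|_\infty$.

\section{On the magnetic fields}

Let $|H^*_j|\le h_{\max}$, redefine $\gamma=\beta d+h_{\max}$, and add $H^*_j\sigma_j$ to $t_j$. In \eqref{eq:est}, add $H_i\sigma_i$ to the argument of $\varphi$ and minimize also over $H_i$, without a penalty. Some condition on $M$ is now necessary, since there is no minimizer when $\sigma_i$ is constant on the samples. We show that if $c_1\ge12$ and $\lambda\le e^{-p\gamma}/2$, then with probability at least $1-\epsilon/N$ minimizers exist and satisfy
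\[
\|\hJ_i-J^*_i\|_1\le7d^2\lambda/\kappa,\qquad|\widehat H_i-H^*_i|\le9d^2\lambda/\kappa.
\]

The relations \eqref{eq:size} and \eqref{eq:moments} are unchanged, and the same flip gives $\E[w_j\sigma_j]=0$. Apply \eqref{eq:chernoff} with $\lambda/2$ in place of $\lambda$. With the stated probability, the $N^2$ averages $\av{w_j\sigma_j\sigma_k}$ and $\av{w_j\sigma_j}$ are all at most $\lambda/4$ in absolute value. Since $w_i>\lambda/4$, both values of $\sigma_i$ occur among the samples. The objective then has bounded sublevel sets, and a minimizer exists.

Put $\Delta_0=\widehat H_i-H^*_i$ and $b=e^{p(\gamma+1)}\lambda/4<1$. The derivative of the objective in $H_i$ is $\av{\sigma_i\varphi'(\sigma_ih)}$, where $h=H_i+\sum_kJ_{ik}\sigma_k$. Each term increases in $h$ with slope at least $e^{-p|h|}$, and at the true parameters the average is at least $-\lambda/4$. If $\Delta_0>r+b$, the estimated $h$ would exceed the true one by more than $b$ on every sample. The derivative at the minimizer would then exceed $-\lambda/4+be^{-p(\gamma+1)}=0$, which is impossible. The other sign is symmetric, so $|\Delta_0|\le r+b$.

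In the proof of the Lemma, $u$ gains the term $\Delta_0\sigma_i$ and $z$ gains $\tau\Delta_0\sigma_j$. Each of the two uses of the gradient bound now costs $\lambda(r+|\Delta_0|)/4\le\lambda r/2+\lambda b/4$. This adds at most $(6/5)\lambda b/4$ to the right side of \eqref{eq:final}, so $r\le5d^2\lambda/\kappa+3b/4$. (When $s=0$, the first step already gives $r\le b/2$.) Both claims follow from $b\le2\lambda/\kappa$.

\section{On the logRISE}

Return to zero fields, and let $S_i(J_i)$ be the empirical average in \eqref{eq:est} for $\varphi(x)=e^{-x}$. The logRISE of \cite{LVMC} minimizes the convex function $\ln S_i(J_i)+\mu\|J_i\|_1$. Take $\lambda$ as in the Theorem and $\mu=2e^\gamma\lambda$, which is the scale of the gradient bound used for this estimator in \cite{LVMC}. We show that with probability at least $1-\epsilon/N$ its $\ell_1$ error $r$ satisfies
\[
r\le10\,d^2e^{4\gamma}\lambda.
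\]
The corresponding factor in \cite{LVMC} is $e^{5\gamma}$. We make no claim about the $\gamma$-independent penalty used in the experiments of that paper.

If $\lambda>e^{-\gamma}$, then $\mu>2$. Since $\ln S_i$ is $1$-Lipschitz in the $\ell_1$ norm, $\hJ_i=0$ and $r\le\gamma\le e^{2\gamma}\lambda$.

Otherwise we may assume \eqref{eq:grad}. As $S_i(J^*_i)\ge e^{-\gamma}$, the gradient of $\ln S_i$ at $J^*_i$ has components at most $\mu/4$ in absolute value. By convexity, minimizers exist and satisfy $\|\hJ_i\|_1\le\|J^*_i\|_1+r/4$. Thus $r\le2\gamma+r/4$, and $r\le3\gamma$.

If $\lambda r>e^{-\gamma}$, then $r\le e^\gamma\lambda r^2\le9e^{3\gamma}\lambda$. If not, convexity gives $S_i(\hJ_i)\ge S_i(J^*_i)-\lambda r/2\ge e^{-\gamma}/2$, and comparison with $J_i=0$ gives $S_i(\hJ_i)\le1$. The first-order optimality conditions show that $\hJ_i$ is also a RISE minimizer for the penalty $\mu S_i(\hJ_i)\in[\lambda,\mu]$. The Lemma, applied with this penalty, gives $r\le5d^2e^{3\gamma}\mu$, as claimed.

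\end{document}
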